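\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{The Uniform Noise of $k$-NN Labels Has a Dimension-Free Leading Term\\ for $L^{3/2}$ Densities, and the Exponent $3/2$ Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bahri and Jiang (2021) bound the uniform error of $k$-NN labels in $\R^D$ by a bias term plus a noise term of about $\sqrt{2D\log(n)/k}$. Later finite-sample bounds also contain the product $D\log n$. Under the same assumptions, we prove a bound governed by a truncated moment of the feature density. For every density in $L^{3/2}$, bounded or not, its noise term is $(1+o(1))\sqrt{\log(n/k)/(2k)}$, and a version that uses the label variance is asymptotically exact for each such distribution. For densities in $L^q$ with $1<q<3/2$, the logarithm is multiplied by at most $1/(2(q-1))$, and this factor is attained in the limit of large $D$. If the density may vanish and queries range over all of $\R^D$, the sharp exponent is $2$.
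\end{abstract}

\section{Introduction}

Locally adaptive label smoothing \citep{bahri2021} mixes each training label with the average label $\eta_k(x)$ of its $k$ nearest neighbors. The justification is that $\eta_k$ is uniformly close to the optimal soft label $\eta$. Specifically, take $n$ samples in $\R^D$, a density bounded below on a regular support, and an $\alpha$-H\"older $\eta$. Theorem~1 of \citet{bahri2021} states that, with probability at least $1-\delta$,
\begin{align}\label{eq:old}
\sup_{x\in\X}|\eta_k(x)-\eta(x)|\le \mathrm{const}\cdot\Big(\frac kn\Big)^{\alpha/D}+\sqrt{\frac{u}{2k}},
\qquad u=4D\log n+4\log(4D/\delta).
\end{align}

After tuning $k$, the dependence on $n$ is minimax optimal \citep{stone1982}, so the room for improvement lies in $u$, the cost of uniformity. The value in \eqref{eq:old} comes from a union bound over roughly $n^D$ neighborhoods. At most $n/k$ neighborhoods can be disjoint, which suggests that $u\approx\log(n/k)$ could be enough. The sample size needed to certify a given error is proportional to $u$, so the difference is a factor of more than $4D$ in data.

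The obstacle is that the assumptions place no upper bound on the density. Where the density has spikes, a tiny move of the query can replace many of its neighbors. We determine how much integrability removes this obstacle in every dimension. The contributions are the following.
\begin{itemize}
\item We prove a finite-sample bound with the assumptions and bias term of \eqref{eq:old}, for a wider range of $k$. If the density is in $L^q$ for some $q>1$, the leading part of $u$ is at most
\[
\max\Big\{1,\frac1{2(q-1)}\Big\}\cdot\log\frac nk .
\]
\item We show that this coefficient is optimal. For $q\ge3/2$ we find the exact asymptotic size of the noise under every distribution. For $q<3/2$ we construct densities in $L^q$ whose coefficient approaches $1/(2(q-1))$ as $D$ grows.
\item We answer the same question when the support is an arbitrary compact set, the density may vanish, and queries range over $\R^D$. The optimal coefficient is then $\max\{1,q/(2(q-1))\}$.
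\end{itemize}

\section{Related Works}

{\bf Uniform $k$-NN Bounds.} Uniform consistency goes back to \citet{devroye1978}. Finite-sample bounds based on counting the subsets cut out by balls appear in \citet{kpotufe2011}, \citet{balsubramani2019} and \citet{jiang2019}; the last is the basis of \eqref{eq:old}. The best explicit constants we know are those of \citet{xue2018} and \citet{bettinger2026}. For binary labels, both give $u$ with leading part $(D+1)\log n$. \citet{portier2021} proves a variance-sensitive bound for densities bounded above and below, again of order $\sqrt{D\log(n)/k}$.

{\bf Laws of the Logarithm.} Exact asymptotic constants are known for the uniform error of kernel regression when the density is continuous and positive \citep{einmahl2000,deheuvels2004}. Theorem~\ref{thm:exact} is a law of this kind for $k$-NN that needs neither continuity nor boundedness of the density.

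{\bf Shallow Ranges.} We pass from Delaunay triangulations to uniform deviations by established methods: the random sampling argument of \citet{clarkson1989}, and the packing and chaining arguments of \citet{dudley1978}. Using the small size of the sets in a packing is the idea of the shallow packing lemma \citep{dutta2016,mustafa2016}.

{\bf Random Delaunay Triangulations.} \citet{dwyer1991} used integral geometry to show that uniform points in a ball have a Delaunay triangulation of linear expected size. \citet{erickson2005} surveys related bounds, including the device of counting lattice simplices by their total volume. To reach the exponent $3/2$ we need a count that scales with the $L^2$ norm of the intensity. We derive it from Plancherel's theorem, as in the classical $L^2$ smoothing estimate for the Radon transform \citep{oberlin1982}, together with a one-sided filter that restricts the estimate to balls of small mass. Our lower bound places mass near mutually orthogonal spheres, following Lenz's configuration \citep{erdos1960}.

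\section{Algorithm}

We analyze the labels of \citet{bahri2021} without modification. As in their analysis, the labels are binary and the feature map is fixed. The data are $(x_1,y_1),\dots,(x_n,y_n)\in\R^D\times\{0,1\}$. We write $\mathbf X=\{x_1,\dots,x_n\}$, and $B(x,r)$ is the closed Euclidean ball in $\R^D$.

\begin{definition}[$k$-NN label]
For $x\in\R^D$, let $r_k(x)$ be the least $r$ with $|B(x,r)\cap\mathbf X|\ge k$, and let $N_k(x)=B(x,r_k(x))\cap\mathbf X$. Set
\[
\eta_k(x):=\frac1{|N_k(x)|}\sum_{x_i\in N_k(x)}y_i .
\]
\end{definition}

Given $a,b\in[0,1]$, the method replaces the label $y$ at $x$ by $(1-a)y+a\,(b/2+(1-b)\eta_k(x))$. This differs by $a(1-b)|\eta_k(x)-\eta(x)|$ from the target one would use if $\eta$ were known. It therefore suffices to study $\eta_k$.

\section{Theoretical Analysis}

The results come in three parts:
\begin{itemize}
\item an upper bound under the assumptions of \citet{bahri2021};
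\item lower bounds that match its leading noise term;
\item upper and lower bounds on the noise when those assumptions are dropped.
\end{itemize}
All proofs are in the Appendix.

The datapoints are independent copies of $(X,Y)$. The law $\cP$ of $X$ has compact support $\X$ and density $p$, and $\eta(x)=\P(Y=1\mid X=x)$. Put
\[
\beta:=\frac kn,\qquad \sigma^2:=\sup_{x\in\X}\eta(x)(1-\eta(x))\le\frac14,\qquad
\bar\eta_k(x):=\frac1{|N_k(x)|}\sum_{x_i\in N_k(x)}\eta(x_i).
\]
We call $\eta_k-\bar\eta_k$ the \emph{noise}. A sequence $k=k_n$ is \emph{admissible} if $k/\log n\to\infty$ and $k/n\to0$. Limits in $n$ keep $D$ and the distribution fixed.

\subsection{Upper bound}

The following is Assumption~1 of \citet{bahri2021}.

\begin{assumption}\label{as}
There are $\omega,r_0,C_\alpha>0$ and $0<\alpha\le1$ such that:
\begin{itemize}
\item $\Vol(\X\cap B(x,r))\ge\omega\Vol(B(x,r))$ whenever $x\in\X$ and $0<r<r_0$;
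\item $p_{X,0}:=\inf_{\X}p>0$;
\item $|\eta(x)-\eta(x')|\le C_\alpha|x-x'|^\alpha$ on $\X$.
\end{itemize}
\end{assumption}

Write $p_*:=\omega\,p_{X,0}$, and let $v_D$ be the volume of the unit ball. The next quantity takes the place of the count $n^D$.

\begin{definition}[Effective number of neighborhoods]
For $0<\beta<1$, let $h_\beta:=\inf\{s\ge0:\P(p(X)>s)\le\beta\}$ and $p_\beta:=\min\{p,h_\beta\}$. Under Assumption~\ref{as}, set
\[
\Gamma_\beta:=\min\Big\{\beta^{-1}\,\E\sqrt{p_\beta(X)/p_*}\,,\ \beta^{-(D+1)}\Big\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let Assumption~\ref{as} hold, let $0<\delta<1$, and let
\[
12\Big(\log\frac n{k\delta}+D\log(8D)\Big)\le k\le\frac12\,p_*v_Dr_0^D\,n .
\]
Put $L=\log(e\Gamma_\beta/\delta)$ and $u=L+C_0D\log(2DL)$, and define
\begin{align}\label{eq:noise}
\varepsilon(u):=\min\bigg\{\sqrt{\frac u{2k}}\,,\ \ \sigma\sqrt{\frac{2u}k}+\frac u{3k}+\frac1{\sqrt k}\bigg\}.
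\end{align}
With probability at least $1-\delta$, we have $\sup_{\X}|\eta_k-\bar\eta_k|\le\varepsilon(u)$ and
\[
\sup_{x\in\X}|\eta_k(x)-\eta(x)|\le C_\alpha\Big(\frac{2k}{p_*v_Dn}\Big)^{\alpha/D}+\varepsilon(u).
\]
\end{theorem}

For $n\ge2$, this range of $k$ contains the range of \citet{bahri2021}, whose lower end is $2^8D\log^2(4/\delta)\log n$. The theorem needs no integrability beyond $\int p=1$. Any higher power of integrability removes $D$ from the leading term.

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold, let $1<q\le3/2$, and let $M_q:=p_*^{1-q}\int p^q<\infty$. Then
\[
\log\Gamma_\beta\le\frac1{2(q-1)}\log\frac{M_q\,n}{k}.
\]
\end{corollary}

Since $\X$ is compact, the case $q=3/2$ covers all larger $q$. In that case, for fixed $\delta$,
\[
u\le\log(n/k)+O(\log\log(n/k))\qquad\text{as } n/k\to\infty .
\]
To compare with \eqref{eq:old}, split a target error $t$ between bias and noise in fixed proportions. Then $n/k\asymp t^{-D/\alpha}$, and $k$ is proportional to $u/t^2$. As $t\to0$, Theorem~\ref{thm:main} certifies this error with $4(D+2\alpha)-o(1)$ times fewer samples than \eqref{eq:old}, even without using $\sigma$. The saving over $u\approx(D+1)\log n$ exceeds a factor of $D+1$. We have not optimized $C_0$, so the earlier bounds can be numerically smaller for small $n$.

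\subsection{Lower bounds}

For densities in $L^{3/2}$, the leading noise term of Theorem~\ref{thm:main} is exact for every distribution with noisy labels.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{as} hold, let $\sigma>0$, and let $k$ be admissible. Put $\psi_n=\sigma\sqrt{2\log(n/k)/k}$. Then both $\sup_\X|\eta_k-\eta|$ and $\sup_\X|\eta_k-\bar\eta_k|$ are at least $(1-o_\P(1))\psi_n$. If $p\in L^{3/2}$, then
\[
\psi_n^{-1}\sup_{x\in\X}|\eta_k(x)-\bar\eta_k(x)|\longrightarrow1\quad\text{in probability}.
\]
If in addition $(k/n)^{\alpha/D}=o(\psi_n)$, the same limit holds with $\eta$ in place of $\bar\eta_k$.
\end{theorem}

Below $q=3/2$ this law can fail, by as much as Corollary~\ref{cor} allows.

\begin{theorem}\label{thm:sharp}
Let $1<q<3/2$ and $0<\gamma<1/(2(q-1))$. For every sufficiently large $D$ there is a distribution with $\X=[0,1]^D$, $p\in L^q$ and $\eta\equiv1/2$ that satisfies Assumption~\ref{as} and, for every admissible $k$,
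\[
\P\bigg(\sup_{x\in\X}|\eta_k(x)-\eta(x)|\ge\sqrt{\frac{\gamma\log(n/k)}{2k}}\bigg)\longrightarrow1 .
\]
\end{theorem}

Here $\gamma$ can be taken larger than $1$. Hence $3/2$ is the least $q$ for which $p\in L^q$ implies the limit law of Theorem~\ref{thm:exact} in all dimensions. It also follows that the square root in the definition of $\Gamma_\beta$ cannot be replaced by any smaller fixed power.

\subsection{Arbitrary supports and queries}

The noise can be controlled with no part of Assumption~\ref{as}, and at queries outside the support. The critical exponent then becomes $2$.

\begin{theorem}\label{thm:free}
Let $\X$ lie in a ball of diameter $d$, let $D\le k<n$, and let $0<\delta<1$. Define $u$ as in Theorem~\ref{thm:main}, with $\Gamma_\beta$ replaced by
\[
\Gamma'_\beta:=1+\beta^{-1}\sqrt{d^D\,\E\,p_\beta(X)} .
\]
\begin{itemize}
\item[(a)] With probability at least $1-\delta$, we have $\sup_{\R^D}|\eta_k-\bar\eta_k|\le\varepsilon(u)$.
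\item[(b)] If $p\in L^q$ with $1<q\le2$, then $\Gamma'_\beta=O\big((n/k)^{q/(2(q-1))}\big)$.
\item[(c)] Let $1<q<2$ and $0<\gamma<q/(2(q-1))$. For every sufficiently large $D$ there is a compactly supported density $p\in L^q$ with the following property. For $\eta\equiv1/2$ and every admissible $k$, we have $\sup_{\R^D}|\eta_k-\bar\eta_k|\ge\sqrt{\gamma\log(n/k)/(2k)}$ with probability tending to one.
\end{itemize}
\end{theorem}

\section{Conclusion}

For a density in $L^{3/2}$ that satisfies Assumption~\ref{as}, the largest noise among all $k$-NN labels is, to first order, that of $n/k$ independent averages. The dimension affects only the bias and lower-order terms. For smaller exponents $q>1$ the extra cost is a factor of at most $1/(2(q-1))$ on the logarithm, and no smaller factor works in all dimensions. We have not determined the optimal factor for a given dimension and a given $q<3/2$.

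\appendix
\section{Proofs}

The letter $C$ denotes an absolute constant that may change from line to line. A \emph{trace} on a finite set $Z$ is a set $B\cap Z$ with $B$ a closed ball, and $T_\ell(Z)$ is the number of traces with at most $\ell$ elements. For $A\subseteq\mathbf X$, write $\xi(A)=\sum_{x_i\in A}(y_i-\eta(x_i))$. For $z=(z_0,\dots,z_D)$, write $\Delta(z)=|\det(z_1-z_0,\dots,z_D-z_0)|$, which is $D!$ times the volume of the simplex $z$.

Points drawn from a density are almost surely in \emph{general position}: no $D+1$ lie on a hyperplane and no $D+2$ lie on a sphere. In particular, $k\le|N_k(x)|\le k+D$ for all $x$. The definition of $h_\beta$ gives
\begin{align}\label{eq:quantile}
\P(p(X)>h_\beta)\le\beta\le\P(p(X)\ge h_\beta).
\end{align}

We use the following published results.
\begin{itemize}
\item[(F1)] A set of $m$ points has at most $\sum_{j\le D+1}\binom mj$ traces. This is Sauer's lemma together with \citet{dudley1979}.
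\item[(F2)] Let $Z$ be finite and in general position. A simplex on $D+1$ points of $Z$ is \emph{Delaunay} if no point of $Z$ lies strictly inside its circumsphere. Delaunay simplices have disjoint interiors \citep[Chapter 13]{edelsbrunner1987}.
\item[(F3)] Substitute $z_i=x+r\nu_i$, with $x\in\R^D$, $r>0$ and unit vectors $\nu_i$, and let $d\nu$ be surface measure. The spherical Blaschke--Petkantschin formula \citep[Theorem 7.3.1]{schneider2008} reads
\[
dz_0\cdots dz_D=\Delta(z)\,r^{D^2-D-1}\,d\nu_0\cdots d\nu_D\,dr\,dx .
\]
\item[(F4)] Let $W$ be a sum of $m$ independent centered variables, each confined to an interval of length $1$, and let $s^2=\operatorname{Var}W$. For $w>0$, each of the events $|W|>\sqrt{mw/2}$ and $|W|>s\sqrt{2w}+w/3$ has probability at most $2e^{-w}$. These are the inequalities of Hoeffding and Bernstein \citep[Chapter 2]{boucheron2013}.
\item[(F5)] For each $\tau>0$ there are $K_\tau,c_\tau>0$ such that, for $W$ as in (F4) with $s>0$ and $K_\tau s\le t\le c_\tau s^2$, we have $\P(W>t)\ge\exp(-(1+\tau)t^2/(2s^2))$. This is Kolmogorov's lower bound \citep[Lemma 8.1]{ledoux1991}.
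\end{itemize}

\subsection{Counting small traces}

The first lemma limits how often a ball of small mass can gain mass quickly as its radius grows.

\begin{lemma}\label{lem:shell}
Let $D\ge2$, and let $f\ge0$ be bounded, Borel and compactly supported. For $x\in\R^D$, $r>0$ and $t=r^2/2$, put
\[
F(x,t)=\int_{B(x,r)}f,\qquad S(x,t)=r^{D-2}\int_{|\nu|=1}f(x+r\nu)\,d\nu,
\]
and let both vanish for $t\le0$. Then for every $s>0$,
\[
\iint_{\{s<S\le2s\}}S^{D+1}e^{-F}\,dt\,dx\le(2D)^{CD}\|f\|_2^2 .
\]
\end{lemma}

\begin{proof}
Fourier transforms and convolutions are taken in $t$, with $\hat g(\lambda)=\int g(t)e^{-i\lambda t}dt$. Polar coordinates give $F(x,t)=\int_{-\infty}^tS(x,t')\,dt'$ and
\[
\hat S(x,\lambda)=\int f(z)e^{-i\lambda|x-z|^2/2}dz=e^{-i\lambda|x|^2/2}\int f(z)e^{-i\lambda|z|^2/2}e^{i\lambda x\cdot z}dz .
\]
Plancherel's theorem in $\R^D$ therefore yields, for $\lambda\ne0$,
\begin{align}\label{eq:planch}
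\int|\hat S(x,\lambda)|^2dx=(2\pi/|\lambda|)^D\|f\|_2^2 .
\end{align}

Let $g_j$ be the Gamma$(j,1)$ density, so that $\hat g_j=\zeta^j$ with $\zeta=(1+i\lambda)^{-1}$. Define
\[
K=\sum_{j=1}^D(-1)^{j-1}\binom Djg_j .
\]
Then $K$ vanishes on $(-\infty,0)$, and $1-\hat K=(1-\zeta)^D$. The segment from $1$ to $1-\zeta$ lies in the closed unit disc, so Taylor's formula gives $|\hat K-D\zeta|\le\binom D2(1+\lambda^2)^{-1}$. By Fourier inversion, $\|K-Dg_1\|_\infty\le\frac12\binom D2$. Hence $\|K\|_\infty\le D^2$.

Let $K_b(t)=K(t/b)/b$. Since $S\ge0$ and $K$ is one-sided,
\begin{align}\label{eq:low}
|S*K_b|\le D^2F/b .
\end{align}
By Plancherel's theorem in $t$ and \eqref{eq:planch},
\begin{align}
\iint|S-S*K_b|^2\,dt\,dx
&=\frac{\|f\|_2^2}{2\pi}\int\Big(\frac{b^2\lambda^2}{1+b^2\lambda^2}\Big)^D\Big(\frac{2\pi}{|\lambda|}\Big)^Dd\lambda\notag\\
&=(2\pi b)^{D-1}\|f\|_2^2\int\Big(\frac{|\mu|}{1+\mu^2}\Big)^Dd\mu
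\le\pi(2\pi b)^{D-1}\|f\|_2^2 .\label{eq:high}
\end{align}
Given $A>0$, take $b=2D^2A/s$. On $\{F\le A,\ S>s\}$, \eqref{eq:low} gives $|S*K_b|\le S/2$, and so $S\le2|S-S*K_b|$. By \eqref{eq:high},
\[
\iint_{\{s<S\le2s,\ F\le A\}}S^{D+1}\le(2s)^{D-1}\cdot4\pi(2\pi b)^{D-1}\|f\|_2^2=4\pi(8\pi D^2A)^{D-1}\|f\|_2^2 .
\]
Integrate against $e^{-A}dA$ over $A>0$, using $\int1[F\le A]e^{-A}dA=e^{-F}$ and $\int A^{D-1}e^{-A}dA=(D-1)!$.
\end{proof}

An \emph{$f$-sample} is the random set produced by some number $m\ge\int f$ of independent trials, each of which yields a point with sub-probability density $f/m$ and otherwise yields nothing.

\begin{lemma}\label{lem:traces}
Let $H\ge2$ and $\ell\ge2$. Let $0\le f\le H$ vanish outside a ball of diameter $1$, and let $Z$ be an $f$-sample. Then
\[
\E\,T_\ell(Z)\le(D\ell)^{CD}(1+\|f\|_2)\sqrt{\log H}.
\]
\end{lemma}

\begin{proof}
We first show that the number $\mathrm{Del}(Z)$ of Delaunay simplices satisfies
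\begin{align}\label{eq:del}
\E\,\mathrm{Del}(Z)\le(2D)^{CD}(1+\|f\|_2)\sqrt{\log H}.
\end{align}
For $D=1$ this follows from $\mathrm{Del}(Z)\le|Z|$ and $\int f\le\|f\|_2$. If $m\le D$, there are no simplices. So let $D\ge2$ and $m\ge D+1$, and center the supporting ball at the origin. Its volume is at most $1$.

Let $F_z\le m$ be the integral of $f$ over the circumball of $z$. We have $(1-F_z/m)^{m-D-1}\le e^{D+1}e^{-F_z}$ and $\binom m{D+1}m^{-(D+1)}e^{D+1}\le4$. So for every symmetric $\phi\ge0$,
\begin{align}\label{eq:mecke}
\E\sum_{z\text{ Delaunay}}\phi(z)\le4\int\phi(z)\,e^{-F_z}\prod_{i=0}^Df(z_i)\,dz .
\end{align}

Put $\epsilon=H^{-(D+1)}$. Call $z$ \emph{thin} if $\Delta(z)\le\epsilon^D$, and \emph{thick} otherwise. The number $\Delta(z)$ is the product, over $1\le i\le D$, of the distance from $z_i$ to the affine hull of $z_0,\dots,z_{i-1}$. In a thin simplex, some $z_i$ therefore lies in a slab of width $2\epsilon$ determined by the earlier points. Such a slab meets the supporting ball in volume at most $2\epsilon$. By \eqref{eq:mecke}, the expected number of thin Delaunay simplices is at most $4D\cdot2\epsilon H^{D+1}=8D$.

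The circumcenter $x$ of $z$ solves $(z_i-z_0)\cdot(x-z_0)=|z_i-z_0|^2/2$ for $1\le i\le D$. The rows of this system have length at most $1$, so the columns of the inverse matrix have length at most $1/\Delta(z)$. Thus $|x-z_0|\le D/(2\Delta(z))$. For a thick simplex, both $|x|$ and the circumradius are then at most $\rho:=D\epsilon^{-D}$.

Let $\Omega=\{(x,t):|x|\le\rho,\ 0<t\le\rho^2/2\}$. Since $D^2-D-1=(D-2)(D+1)+1$ and $dt=r\,dr$, \eqref{eq:mecke} and (F3) give
\[
\E\sum_{z\text{ thick Delaunay}}\frac1{\Delta(z)}\le4\iint_\Omega S^{D+1}e^{-F}\,dt\,dx .
\]
The region $S\le1/(2\rho)$ contributes at most $1$ to the integral, because $\int Se^{-F}dt\le1$ for each $x$ and $\Vol(B(0,\rho))\le(2\rho)^D$. Also $S\le HD2^D\rho^{D-2}$ on $\Omega$. The rest of $\Omega$ is therefore covered by at most $CD^3\log H$ regions of the form $\{s<S\le2s\}$. Lemma~\ref{lem:shell} gives
\[
\E\sum_{z\text{ thick Delaunay}}\frac1{\Delta(z)}\le4+(2D)^{CD}\|f\|_2^2\log H .
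\]
On the other hand, (F2) gives $\sum_{z\text{ Delaunay}}\Delta(z)\le D!$. By Cauchy--Schwarz, the expected number of thick Delaunay simplices is at most the square root of the product of these two bounds. This proves \eqref{eq:del}.

We now apply the argument of \citet{clarkson1989}. If $|Z|\le D$, then $T_\ell(Z)\le2^D$. Otherwise, given a trace $A$, consider the polyhedron of pairs $(x,s)\in\R^{D+1}$ with
\[
|z|^2-2x\cdot z\le s\quad(z\in A),\qquad|z|^2-2x\cdot z\ge s\quad(z\in Z\setminus A).
\]
It is nonempty. It contains no line, because $Z$ affinely spans $\R^D$. So it has a vertex. The vertex describes a sphere through exactly $D+1$ points of $Z$, and $A$ consists of all points strictly inside this sphere and some of the points on it. Hence $T_\ell(Z)\le2^D+2^{D+1}V$, where $V$ counts the simplices with at most $\ell$ points strictly inside their circumsphere.

Keep each point of $Z$ independently with probability $1/\ell$. This gives an $(f/\ell)$-sample $Z'$. Each simplex counted by $V$ is a Delaunay simplex of $Z'$ with probability at least $\ell^{-(D+1)}(1-1/\ell)^\ell\ge\ell^{-(D+1)}/4$. So $\E V\le4\ell^{D+1}\E\,\mathrm{Del}(Z')$, and \eqref{eq:del} finishes the proof.
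\end{proof}

From now on, $Z_\theta$ denotes the set obtained by keeping each point of $\mathbf X$ independently with probability $\theta\in(0,1]$. The next lemma lets us ignore the density on a set of mass $2\beta$.

\begin{lemma}\label{lem:local}
Let $U$ be a ball of diameter $d$, let $Q\subseteq U$ be a Borel set with $\cP(Q)\le2\beta$, and let $G\ge1$. Suppose that
\[
d^Dp\le\beta G^2\ \text{ on }U\setminus Q,\qquad d^D\int_{U\setminus Q}p^2\le\beta^2G^2 .
\]
Then $\E\,T_\ell(Z_\theta\cap U)\le(D\ell)^{CD}G\sqrt{\log(eG)}$ whenever $\ell\ge\max\{2,\theta k\}$.
\end{lemma}

\begin{proof}
A trace is determined by its parts in $Q$ and in $U\setminus Q$. Applying (F1) to the first part gives
\[
T_\ell(Z_\theta\cap U)\le\sum_{I\subseteq[n],\ |I|\le D+1}1[x_i\in Z_\theta\cap Q\text{ for all }i\in I]\cdot T_\ell(Z^I),
\]
where $Z^I$ consists of the points of $Z_\theta\cap(U\setminus Q)$ with index outside $I$. In each term the two factors are independent. The expectations of the indicators sum to at most $\sum_{j\le D+1}(2\theta k)^j/j!\le e(2\ell)^{D+1}$.

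After scaling space by $1/d$, the set $Z^I$ is an $f$-sample with $f(z)\le n\theta d^D(p1_{U\setminus Q})(d\cdot z)$. Since $n\theta\beta\le\ell$, the hypotheses give $f\le\ell G^2$ and $\|f\|_2\le\ell G$. Apply Lemma~\ref{lem:traces} with $H=\ell G^2$.
\end{proof}

\subsection{From traces to noise}

\begin{lemma}\label{lem:chain}
Let $\cB$ be a fixed family of closed balls, and let $\Gamma\ge1$. Suppose that for all $\theta\in(0,1]$ and $\ell\ge\max\{2,\theta k\}$,
\begin{align}\label{eq:hyp}
\E\,\big|\{B\cap Z_\theta:B\in\cB,\ |B\cap Z_\theta|\le\ell\}\big|\le(D\ell)^{C_2D}\,\Gamma\sqrt{\log(e\Gamma)} .
\end{align}
Put $L=\log(e\Gamma/\delta)$ and $u=L+C_0D\log(2DL)$, where $C_0$ is large enough in terms of $C_2$ alone. With probability at least $1-\delta/2$, every set $A=B\cap\mathbf X$ with $B\in\cB$ and $k\le|A|\le2k$ satisfies $|\xi(A)|/|A|\le\varepsilon(u)$.
\end{lemma}

\begin{proof}
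Let $w=L+C_1D\log(2DL)$, with $C_1\ge20$ to be chosen. Note that $w\ge13$. For $j\ge0$ put
\[
w_j=(j+1)w,\qquad d_j=4^{-j}k/w^2,\qquad\ell_j=24\cdot8^jw^3 .
\]
Let $\cA=\{B\cap\mathbf X:B\in\cB,\ |B\cap\mathbf X|\le2k\}$. By a fixed rule that ignores the labels, choose a maximal subfamily $\cA_j\subseteq\cA$ whose members have pairwise symmetric differences larger than $d_j$. Then $\cA_j=\cA$ once $d_j<1$. For $j\ge1$, maximality lets us give each $A\in\cA_j$ a parent $A'\in\cA_{j-1}$ with $|A\triangle A'|\le d_{j-1}$.

\emph{Size of the nets.} Fix $j$ and take $\theta=\min\{1,(w_j+2)/d_j\}$, so that $8\theta k\le\ell_j$. Condition on $\mathbf X$, and select $\min\{|\cA_j|,\lceil e^{w_j}\rceil\}$ members of $\cA_j$. Let $A$ be one of them. The probability that another selected member has the same intersection with $Z_\theta$ is at most $e^{w_j}(1-\theta)^{d_j}\le e^{-2}<1/4$. By Markov's inequality, $|A\cap Z_\theta|>\ell_j$ with probability at most $1/4$. So, in expectation, at least half of the selected members give distinct traces of size at most $\ell_j$. Averaging over $\mathbf X$ and using \eqref{eq:hyp},
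\begin{align}\label{eq:net}
\E\min\{|\cA_j|,e^{w_j}\}\le2(D\ell_j)^{C_2D}\,\Gamma\sqrt L .
\end{align}

\emph{A good event.} Consider the inequalities
\begin{align}
|\xi(A)|&\le\min\big\{\sqrt{|A|w/2},\ \sigma\sqrt{2|A|w}+w/3\big\}&&(A\in\cA_0),\label{eq:root}\\
|\xi(A)-\xi(A')|&\le\sqrt{d_{j-1}w_j/2}&&(A\in\cA_j,\ j\ge1).\label{eq:link}
\end{align}
By (F4), the probability given $\mathbf X$ that some inequality at level $j$ fails is at most
\[
\min\{1,2|\cA_j|e^{-w_j}\}\le2e^{-w_j}\min\{|\cA_j|,e^{w_j}\}.
\]
For large $C_1$ we have $e^{-w}8^{C_2D}\le1/2$. We also have $\Gamma e^{-w}=e^{-1}\delta(2DL)^{-C_1D}$ and $w\le C_1(2DL)^2$. By \eqref{eq:net}, the total failure probability is at most
\[
4\Gamma\sqrt L\sum_{j\ge0}e^{-(j+1)w}(24D\,8^jw^3)^{C_2D}
\le3\delta\sqrt L\,\big(24DC_1^3(2DL)^6\big)^{C_2D}(2DL)^{-C_1D}.
\]
Since $2DL\ge2$, this is at most $\delta/2$ once $C_1$ is large enough in terms of $C_2$.

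\emph{Chaining.} Assume \eqref{eq:root} and \eqref{eq:link}. Given $A\in\cA$, start at a level where $\cA_j=\cA$ and follow parents to some $A_0\in\cA_0$. Then $|A_0|\le|A|+4d_0/3$, and
\[
|\xi(A)-\xi(A_0)|\le\sqrt{\frac k{2w}}\sum_{j\ge1}2^{1-j}\sqrt{j+1}\le2\sqrt3\,\sqrt{\frac k{2w}} .
\]
Since $\sigma\le1/2$, replacing $|A_0|$ by $|A|$ in the bound \eqref{eq:root} for $A_0$ costs at most $\sqrt{4/3}\sqrt{k/(2w)}$. As $2\sqrt3+\sqrt{4/3}<5$, for $|A|\ge k$ we get
\[
\frac{|\xi(A)|}{|A|}\le\min\Big\{\sqrt{\frac w{2k}},\ \sigma\sqrt{\frac{2w}k}+\frac w{3k}\Big\}+\frac5{\sqrt{2wk}} .
\]
Finally, $(\sqrt w+5/\sqrt w)^2\le w+35$ and $5/\sqrt{2w}\le1$. Any $C_0\ge C_1+51$ gives $u\ge w+35$, so the right side is at most $\varepsilon(u)$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R=(2\beta/(p_*v_D))^{1/D}$. The upper limit on $k$ says that $R\le r_0$. Assumption~\ref{as} then gives $\cP(B(x,sR))\ge2\beta s^D$ for $x\in\X$ and $0<s<1$. In particular $\beta\le1/2$.

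For $0<s\le1$, let $\mathcal N_s$ be a maximal subset of $\X$ with pairwise distances larger than $sR$. Every point of $\X$ is within $sR$ of $\mathcal N_s$. The balls of radius $sR/2$ around $\mathcal N_s$ are disjoint, so $|\mathcal N_s|\le(2/s)^D/(2\beta)$.

\emph{Bias.} Take $s=1/(4D)$. For $c\in\mathcal N_s$, the ball $B(c,(1-s)R)$ has mass at least $3\beta/2$. By the Chernoff bound, it holds fewer than $k$ points with probability at most $e^{-k/12}$. Hence
\begin{align}\label{eq:radius}
\P\Big(\sup_{x\in\X}r_k(x)>R\Big)\le\frac{(8D)^Dn}{2k}\,e^{-k/12}\le\frac\delta2 .
\end{align}
Off this event, $|\bar\eta_k-\eta|\le C_\alpha R^\alpha$ on $\X$. Moreover, for $x\in\X$ the set $N_k(x)$ is cut out by a ball of
\[
\cB=\{B(x,r):x\in\X,\ r\le R\},
\]
and its size is between $k$ and $k+D\le2k$. By Lemma~\ref{lem:chain}, it remains to verify \eqref{eq:hyp}, with an absolute $C_2$, for each of the two terms in the definition of $\Gamma_\beta$.

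\emph{The term $\beta^{-(D+1)}$.} By (F1), the expected number of all traces on $Z_\theta$ is at most $\sum_{j\le D+1}(n\theta)^j/j!\le e(\ell/\beta)^{D+1}$.

\emph{The moment term.} Let $g=\sqrt{p_\beta/p_*}$ and $\Gamma=\beta^{-1}\E g(X)$. Since $h_\beta\ge p_{X,0}\ge p_*$, we have $g\ge1$ on $\X$, and so $\Gamma\ge1/\beta$. For $c\in\mathcal N_1$ put
\[
U_c=B(c,2R),\qquad G_c=1+\frac1\beta\int_{U_c}g\,d\cP,\qquad Q_c=U_c\cap\big(\{p>h_\beta\}\cup\{g>G_c\}\big).
\]
Each ball of $\cB$ lies in some $U_c$. Comparing volumes shows that no point lies in more than $5^D$ of the $U_c$. Therefore
\begin{align}\label{eq:sum}
\sum_cG_c\le2^D/\beta+5^D\Gamma\le7^D\Gamma .
\end{align}
By \eqref{eq:quantile} and Markov's inequality, $\cP(Q_c)\le2\beta$. On $U_c\setminus Q_c$ we have $p=p_*g^2\le p_*G_c^2$, and
\[
\int_{U_c\setminus Q_c}p^2=p_*\int_{U_c\setminus Q_c}g^2\,d\cP\le p_*G_c\int_{U_c}g\,d\cP\le p_*\beta G_c^2 .
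\]
The diameter $4R$ of $U_c$ satisfies $(4R)^Dp_*=\kappa\beta$, where $\kappa=2\cdot4^D/v_D$. From $(2/\sqrt D)^D\le v_D\le2^D$ we get $1\le\kappa\le(2D)^{CD}$. So Lemma~\ref{lem:local} applies to $U_c$ and $Q_c$ with $G=\sqrt\kappa\,G_c$. By \eqref{eq:sum}, the left side of \eqref{eq:hyp} is at most
\[
\sum_c\E\,T_\ell(Z_\theta\cap U_c)\le(D\ell)^{CD}\sqrt\kappa\,7^D\,\Gamma\sqrt{\log(e\sqrt\kappa\,7^D\Gamma)}\le(D\ell)^{C_2D}\,\Gamma\sqrt{\log(e\Gamma)}
\]
for an absolute $C_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $h=h_\beta/p_*$. Since $M_q=\E[(p(X)/p_*)^{q-1}]$, \eqref{eq:quantile} gives $h^{q-1}\le M_q/\beta$. Also $\sqrt{p_\beta/p_*}\le(p/p_*)^{q-1}h^{3/2-q}$. Hence
\[
\Gamma_\beta\le\frac{M_q}\beta\,h^{3/2-q}\le\Big(\frac{M_q}\beta\Big)^{1+\frac{3/2-q}{q-1}}=\Big(\frac{M_q}\beta\Big)^{\frac1{2(q-1)}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}(a) and (b)]
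Let $U\supseteq\X$ be the ball of diameter $d$, and let $Q=U\cap\{p>h_\beta\}$. By \eqref{eq:quantile}, $\cP(Q)\le\beta$ and $\beta h_\beta\le\E p_\beta(X)$. Also $\int_{U\setminus Q}p^2\le\E p_\beta(X)$. So Lemma~\ref{lem:local} applies with $G=\Gamma'_\beta$, and it gives \eqref{eq:hyp} for the family of all balls. Since $k\le|N_k(x)|\le2k$, Lemma~\ref{lem:chain} proves (a).

For (b), let $M=\int p^q$. By \eqref{eq:quantile}, $h_\beta^{q-1}\le M/\beta$. Hence $\E p_\beta(X)\le Mh_\beta^{2-q}=O(\beta^{-(2-q)/(q-1)})$. The claim follows from $1+\frac{2-q}{2(q-1)}=\frac q{2(q-1)}$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $0<\tau<1/2$, and keep the notation $R$, which now tends to zero. By continuity there are $x_0\in\X$ and $\rho>0$ with $\eta(1-\eta)\ge(1-\tau)\sigma^2$ on $\X\cap B(x_0,2\rho)$. The set $\X\cap B(x_0,\rho)$ has positive volume. It therefore contains at least $c/\beta$ points at pairwise distances larger than $2R$, where $c>0$ does not depend on $n$. By \eqref{eq:radius} with $\delta=1/n$, with probability tending to one the sets $N_k(x)$ of these points are disjoint and lie in $B(x_0,2\rho)$. Condition on such an $\mathbf X$.

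For each of these points $x$, choose a sign $e_x\in\{\pm1\}$ with $e_x(\bar\eta_k(x)-\eta(x))\ge0$. Put $t=(1-2\tau)\sigma\sqrt{2k\log(1/\beta)}$. The variance $s^2$ of $\xi(N_k(x))$ lies between $(1-\tau)\sigma^2k$ and $(k+D)/4$. Admissibility gives $t/s\to\infty$ and $t/s^2\to0$ uniformly. So for large $n$, (F5) yields
\[
\P\big(e_x\,\xi(N_k(x))>t\mid\mathbf X\big)\ge\beta^{(1+\tau)(1-2\tau)^2/(1-\tau)}\ge\beta^{1-2\tau}.
\]
These events are conditionally independent, so one of them occurs with probability at least $1-\exp(-c\beta^{-2\tau})\to1$. At the corresponding point, both $|\eta_k-\bar\eta_k|$ and $|\eta_k-\eta|$ are at least $t/(k+D)=(1-2\tau-o(1))\psi_n$. As $\tau$ is arbitrary, this proves the lower bounds.

If $p\in L^{3/2}$, apply Theorem~\ref{thm:main} and Corollary~\ref{cor} with $\delta=1/\log(1/\beta)$. Then $u\le(1+o(1))\log(1/\beta)$, and so $\varepsilon(u)\le(1+o(1))\psi_n$. This gives both limits.
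\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} and Theorem~\ref{thm:free}(c)]
We treat the two statements together, as cases I and II respectively.

\emph{Parameters.} Let $D\ge4$, $J=\lfloor\sqrt D\rfloor$ and $\lambda=1+2D(q-1)/(J-1)$. Then $\lambda\ge q$, and $J/\lambda\to1/(2(q-1))$ as $D\to\infty$. For large $D$ we can therefore fix $a>\gamma/J$ with
\[
a\lambda<1\ \text{ in case I},\qquad a\lambda<q\ \text{ in case II}.
\]
In both cases $a<1$. Fix $0<\tau<1/4$ so small that $\chi:=(1-\tau)\sqrt{1-4\tau}-\sqrt{8\tau}$ is positive and $\chi^2Ja>\gamma$. Implied constants below may depend on these parameters.

\emph{One configuration.} Take $J$ mutually orthogonal subspaces of $\R^D$, each of dimension $J$. For any integer $M\ge1$, the unit sphere of the $i$-th subspace contains a set $V_i$ of $M$ points at pairwise distances at least $\epsilon=c_JM^{-1/(J-1)}$, where $0<c_J\le1$. Call the ball of radius $\epsilon^2/(5J)$ around a point of $\bigcup_iV_i$ a \emph{cluster}. The clusters are disjoint.

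For $v=(v_1,\dots,v_J)\in V_1\times\dots\times V_J$, let $x_v=v_1+\dots+v_J$. For $z\in V_i$, orthogonality gives
\[
|x_v-z|^2=J-1+|v_i-z|^2 .
\]
Thus $v_1,\dots,v_J$ are at distance $\sqrt{J-1}$ from $x_v$, and all other cluster centers are farther by at least $\epsilon^2/(2\sqrt J)$. The ball $B_v=B(x_v,\sqrt{J-1}+\epsilon^2/(5J))$ therefore contains the $J$ clusters selected by $v$ and misses all the others. Its radius is at most $J$, and it lies in $B(0,2J)$.

\emph{The density.} For $l\ge l_0$, let $b_l=(1-\tau)^l$ and $M_l=\lceil b_l^{-a}\rceil$. Take the configuration with $M=M_l$ and scale it by
\[
s_l=\frac1J\Big(\frac{\tau b_l}{v_D}\Big)^{1/D}\ \text{ in case I},\qquad s_l=l^{-2}\ \text{ in case II}.
\]
Both $\sum s_l$ and $\sum b_lM_l$ converge. So for large $l_0$ we can translate the enclosing balls, of radii $2Js_l$, to disjoint positions in $[0,1]^D$, and we have $\sum_{l\ge l_0}b_lM_l\le1/2$. Spread mass $b_l/J$ uniformly on each cluster of the $l$-th configuration. Spread the remaining mass uniformly on $[0,1]^D$ in case I, and on $[2,3]^D$ in case II.

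In case I we have $p\ge1/2$ on the cube, so Assumption~\ref{as} holds with $\omega=2^{-D}$ and $r_0=1/2$. In both cases, each ball $B_v$ of the $l$-th configuration has $\cP(B_v)\le(1+\tau)b_l$.

The clusters of the $l$-th configuration carry total mass $b_lM_l$ at density $O(b_ls_l^{-D}M_l^{2D/(J-1)})$. Hence
\[
\int p^q=O\Big(1+\sum_lb_lM_l^{\lambda}\,(b_ls_l^{-D})^{q-1}\Big).
\]
The terms are $O(b_l^{1-a\lambda})$ in case I and $O(l^{2D(q-1)}b_l^{q-a\lambda})$ in case II. So $p\in L^q$.

\emph{The error.} Let $\eta\equiv1/2$, so that $\bar\eta_k\equiv1/2$, and let $k$ be admissible. For large $n$, choose $l\ge l_0$ with $(1-\tau)^3\beta<b_l\le(1-\tau)^2\beta$. We work in the $l$-th configuration and write $M=M_l$. Each $B_v$ has mass at most $(1-\tau)\beta$, and each cluster has mass at least $(1-3\tau)\beta/J$. The number of these sets is polynomial in $n$, and $k/\log n\to\infty$. By the Chernoff bound, with probability tending to one, each $B_v$ holds fewer than $k$ points and each cluster holds at least $m=\lceil(1-4\tau)k/J\rceil$ points.

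Condition on such an $\mathbf X$, and mark $m$ points in each cluster. For every $v$ we have $B_v\cap\mathbf X\subseteq N_k(x_v)$. So $N_k(x_v)$ consists of the marked points of the $J$ selected clusters, together with a remainder $A_v$ of at most $4\tau k+D$ points. By (F4) with $w=2J\log M$ and a union bound over the $M^J$ choices of $v$, with probability tending to one,
\[
\max_v|\xi(A_v)|\le\sqrt{(4\tau k+D)J\log M}.
\]

We have $M\to\infty$ and $\log M=o(m)$. By (F5), for large $n$ the value of $\xi$ on the marked points of a given cluster exceeds $(1-\tau)\sqrt{m\log(M)/2}$ with probability at least $M^{-(1-\tau)}$. These events are independent across clusters. So with probability tending to one, every $V_i$ has a point $v_i$ whose cluster exceeds this level. For the resulting $v$,
\[
\xi(N_k(x_v))\ge J(1-\tau)\sqrt{\frac{m\log M}2}-\sqrt{(4\tau k+D)J\log M}\ge(\chi-o(1))\sqrt{\frac{kJ\log M}2}.
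\]
Divide by $|N_k(x_v)|\le k+D$, and use $\log M\ge a\log(n/k)$ and $\chi^2Ja>\gamma$. For large $n$ this gives $\eta_k(x_v)-1/2\ge\sqrt{\gamma\log(n/k)/(2k)}$. Since $x_v\in[0,1]^D$, both statements follow.
\end{proof}

\end{document}
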